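\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\LS}{\hat{\bm{\beta}}^{LS}}
\newcommand{\Med}{\hat{\bm{\beta}}^{Med}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Proof of the Oracle Property\\
for Bayesian Group Selection by Posterior Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Ghosh (2015) proved that, for an orthogonal design and a group spike
and slab prior, the posterior median selects the correct groups and is
asymptotically normal with the oracle covariance. We give a shorter proof under
the same hypotheses. Each coordinate of the median solves an $L_1$-penalized
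problem whose penalty weight is the posterior odds that its group is zero. The
first order condition for this problem reduces the theorem to two
deterministic limits of the odds, and neither the median nor its threshold has
to be computed. The same equation shows that both growth conditions on the
slab variances are necessary.
\end{abstract}

\section{Introduction}

Regression coefficients often have to be kept or discarded in blocks. The
indicators that code one categorical variable form such a block, and so do the
basis functions that describe one smooth effect. With $G$ blocks, or groups,
the linear model reads
\begin{equation}\label{eq:model}
\bm{Y}=\sum_{g=1}^{G}\bm{X}_g\bb_g+\bm{\epsilon},\qquad
\bm{\epsilon}\sim\bm{N}_n(\bm{0},\sigma^2\bm{I}_n),
\end{equation}
where $\bb_g\in\mathbb{R}^{m_g}$ and the design
$\bm{X}=(\bm{X}_1,\dots,\bm{X}_G)$ has $p=\sum_g m_g$ columns. An estimator has
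the oracle property \citep{fan2001} if it finds the nonzero groups with
probability tending to one and, to first order, estimates them as well as if
they had been known in advance.

\citet{yuan2006} introduced the group lasso for selection in \eqref{eq:model}.
For individual variables, \citet{zou2006} obtained the oracle property by giving
the lasso data dependent weights, large for null coefficients and small for the
others. \citet{wang2008} carried this idea over to groups.

A Bayesian route to sparse estimates combines a spike and slab prior
\citep{mitchell1988} with the posterior median, which \citet{abramovich1998}
and \citet{johnstone2004} studied as a thresholding rule. \citet{meng2008}, in
comparing this rule with penalized likelihood, described how the posterior odds
of the spike decide whether the median is zero and how far it moves from the
median of the continuous part. \citet[Theorem~4]{xu2015} established the oracle
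property of the median for grouped predictors under an orthogonal design. Their
proof starts from an explicit soft thresholding formula and follows each
coordinate relative to a random threshold. \citet{liquet2017} and
\citet{canida2022} gave extensions to multivariate responses, with analogous
formulas. In more general models, \citet{jiang2019} bounded the distance
between the posterior and the oracle posterior by the posterior probability of
a wrong model, and \citet{yang2015} deduced efficiency of a posterior median
from a Bernstein--von Mises theorem.

In this paper we prove the theorem of Xu and Ghosh from the first order
condition for the median, without solving it. The condition is elementary, and
it amounts to a restatement of the description in \citet{meng2008}. Our
contribution is to use it in place of the threshold analysis. We also hold the
Gaussian noise fixed as $n$ grows, a trivial instance of the standard almost
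sure representation of weak convergence, so that only limits of numerical
sequences are needed.

Section~\ref{sub:model} specifies the prior and the estimator, and
Section~\ref{sub:penalty} derives the first order condition. The oracle property
and its converse are proved in Section~\ref{sub:oracle}.
Section~\ref{sec:discussion} compares the argument with the original one. The
usual conjugate calculation of the posterior is recorded in the appendix.

\section{Group Selection with Spike and Slab Prior}

\subsection{Model Formulation}\label{sub:model}

We work in the setting of \citet[Theorem~4]{xu2015}. The design satisfies
$\bm{X}^T\bm{X}=n\bm{I}_p$, and the groups have independent priors
\begin{equation}\label{eq:prior}
\bb_g\sim\pi_0\delta_0+(1-\pi_0)\,
\bm{N}_{m_g}(\bm{0},\sigma^2\tau_{g,n}^2\bm{I}),\qquad g=1,\dots,G,
\end{equation}
where $\delta_0$ is the unit mass at the origin and the $\tau_{g,n}^2>0$ are
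nonrandom. The quantities $G$, $m_g$, $\sigma^2>0$, $\pi_0\in(0,1)$ and the true
coefficient vector $\bb^0$ do not depend on $n$.

Write $\LS=\bm{X}^T\bm{Y}/n$ and $B_{g,n}=1/(1+n\tau_{g,n}^2)$. By normal
conjugacy (Appendix~\ref{app}),
\begin{equation}\label{eq:post}
\bb_g\mid\bm{Y}\sim\frac{r_{g,n}}{1+r_{g,n}}\,\delta_0+\frac{1}{1+r_{g,n}}\,
\bm{N}_{m_g}\Bigl((1-B_{g,n})\LS_g,\ \frac{\sigma^2}{n}(1-B_{g,n})\bm{I}\Bigr),
\end{equation}
where the posterior odds in favor of $\bb_g=\bm{0}$ are
\begin{equation}\label{eq:odds}
r_{g,n}=\frac{\pi_0}{1-\pi_0}\,B_{g,n}^{-m_g/2}
\exp\Bigl\{-\frac{n(1-B_{g,n})}{2\sigma^2}\|\LS_g\|_2^2\Bigr\}.
\end{equation}
The median thresholding estimator $\Med$ is the vector of marginal posterior
medians $\hat\beta_{gj}^{Med}$. The true and the selected groups are
\[
\A=\{g:\bb_g^0\neq\bm{0}\},\qquad \A_n^{Med}=\{g:\Med_g\neq\bm{0}\},
\]
and a subscript $\A$ restricts a vector to the groups in $\A$.

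\subsection{Posterior Median and Penalized Estimation}\label{sub:penalty}

We standardize the median with respect to the normal part of \eqref{eq:post},
defining $\bm{u}_{g,n}=(u_{gj,n})_{j\le m_g}$ by
\begin{equation}\label{eq:u}
\Med_g=(1-B_{g,n})\LS_g+\frac{\sigma}{\sqrt n}\sqrt{1-B_{g,n}}\;\bm{u}_{g,n}.
\end{equation}
Let $\Phi$ be the standard normal distribution function.

\begin{lem}\label{lem:foc}
For all data and all $g,j$, we have $|2\Phi(u_{gj,n})-1|\le r_{g,n}$. If
$r_{g,n}\ge1$, then $\Med_g=\bm{0}$.
\end{lem}

\begin{proof}
Let $W$ be distributed as the $j$th coordinate of the normal part of
\eqref{eq:post}. A median minimizes expected absolute loss, so
$\hat\beta_{gj}^{Med}$ minimizes
\begin{equation}\label{eq:lasso}
t\longmapsto E|t-W|+r_{g,n}|t|.
\end{equation}
The first term has the strictly increasing derivative $2P(W\le t)-1$. Hence the
minimizer is unique and satisfies
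\begin{equation}\label{eq:foc}
2\Phi(u_{gj,n})-1=-r_{g,n}\,\xi,
\end{equation}
where $|\xi|\le1$, and $\xi=\sgn(\hat\beta_{gj}^{Med})$ if
$\hat\beta_{gj}^{Med}\ne0$. This gives the inequality. Since $|2\Phi-1|<1$, it
also shows that $\hat\beta_{gj}^{Med}\ne0$ forces $r_{g,n}<1$.
\end{proof}

\begin{rem}
Criterion \eqref{eq:lasso} has the form of the adaptive lasso of
\citet{zou2006}, with a smoothed absolute loss and with the posterior odds as
the weight. The next proof checks that this weight tends to infinity on null
groups and to zero on the others.
\end{rem}

\subsection{Posterior Median as an Oracle Estimator}\label{sub:oracle}

\begin{thm}[\citealp{xu2015}]\label{thm:oracle}
Let $\bm{X}^T\bm{X}=n\bm{I}_p$. If
\begin{equation}\label{eq:cond}
\sqrt n\,\tau_{g,n}^2\to\infty\quad\text{and}\quad
\frac{\log\tau_{g,n}^2}{n}\to0,\qquad g=1,\dots,G,
\end{equation}
then
\begin{equation}\label{eq:oracle}
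P(\A_n^{Med}=\A)\to1\quad\text{and}\quad
\sqrt n\,(\Med_{\A}-\bb_{\A}^0)\stackrel{d}{\to}\bm{N}(\bm{0},\sigma^2\bm{I}).
\end{equation}
\end{thm}

\begin{proof}
The estimator is a function of $\LS\sim\bm{N}_p(\bb^0,\sigma^2\bm{I}/n)$, and
\eqref{eq:oracle} concerns only its law for each $n$. We may therefore take
\begin{equation}\label{eq:Z}
\LS=\bb^0+\bm{Z}/\sqrt n,\qquad \bm{Z}\sim\bm{N}_p(\bm{0},\sigma^2\bm{I}),
\end{equation}
with the same $\bm{Z}$ for every $n$. Fix the value of $\bm{Z}$. By
\eqref{eq:cond}, $\sqrt n\,B_{g,n}\to0$ and
$\log(1/B_{g,n})=\log(n\tau_{g,n}^2)+o(1)=o(n)$.

If $\bb_g^0=\bm{0}$, the exponent in \eqref{eq:odds} tends to
$-\|\bm{Z}_g\|_2^2/(2\sigma^2)$, while $B_{g,n}^{-m_g/2}\to\infty$. Thus
$r_{g,n}\to\infty$, and Lemma~\ref{lem:foc} gives $\Med_g=\bm{0}$ for all
large $n$.

If $\bb_g^0\ne\bm{0}$, then
$n^{-1}\log r_{g,n}\to-\|\bb_g^0\|_2^2/(2\sigma^2)<0$. Thus $r_{g,n}\to0$, and
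Lemma~\ref{lem:foc} gives $\bm{u}_{g,n}\to\bm{0}$. By \eqref{eq:u},
\[
\sqrt n\,(\Med_g-\bb_g^0)=(1-B_{g,n})\bm{Z}_g-\sqrt n\,B_{g,n}\bb_g^0
+\sigma\sqrt{1-B_{g,n}}\;\bm{u}_{g,n}\longrightarrow\bm{Z}_g.
\]
In particular $\Med_g\to\bb_g^0$, so $\Med_g\ne\bm{0}$ for all large $n$.

There are finitely many groups. Hence, for every value of $\bm{Z}$, eventually
$\A_n^{Med}=\A$, and $\sqrt n(\Med_{\A}-\bb_{\A}^0)\to\bm{Z}_{\A}$. Bounded
convergence yields both parts of \eqref{eq:oracle}.
\end{proof}

The following converse is not needed for Theorem~\ref{thm:oracle}. It shows
that neither condition in \eqref{eq:cond} can be weakened.

\begin{thm}\label{thm:converse}
Let $\bm{X}^T\bm{X}=n\bm{I}_p$. If \eqref{eq:oracle} holds for every
$\bb^0\in\mathbb{R}^p$, then \eqref{eq:cond} holds.
\end{thm}

\begin{proof}
Fix $g$, take $\bb_g^0=(b,0,\dots,0)^T$ with $b>0$, and use \eqref{eq:Z}. If
$\hat\beta_{g1}^{Med}>0$, then $u_{g1,n}<0$ by \eqref{eq:foc}, which means that
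$\hat\beta_{g1}^{Med}<(1-B_{g,n})\hat\beta_{g1}^{LS}$. Since
$B_{g,n}/(1-B_{g,n})=1/(n\tau_{g,n}^2)$,
\[
P\bigl(\hat\beta_{g1}^{Med}>b\bigr)\le
P\bigl((1-B_{g,n})\hat\beta_{g1}^{LS}>b\bigr)
=\Phi\Bigl(-\frac{b}{\sigma\sqrt n\,\tau_{g,n}^2}\Bigr)<\frac12 .
\]
The left side tends to $1/2$ by asymptotic normality, so
$\sqrt n\,\tau_{g,n}^2\to\infty$.

It follows that $\liminf_n n^{-1}\log\tau_{g,n}^2\ge0$. If the second condition
fails, there are therefore $c>0$ and a subsequence on which
$\log(1/B_{g,n})\ge\log\tau_{g,n}^2\ge cn$. Now choose $b>0$ with
$b^2<cm_g\sigma^2$. Along this subsequence, for every $\bm{Z}$,
\eqref{eq:odds} gives
\[
\liminf\frac{\log r_{g,n}}{n}\ge\frac{cm_g}{2}-\frac{b^2}{2\sigma^2}>0.
\]
By Lemma~\ref{lem:foc} and bounded convergence, $P(\Med_g=\bm{0})\to1$ along the
subsequence. As $g\in\A$, this contradicts selection consistency.
\end{proof}

\section{Discussion}\label{sec:discussion}

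The proof of Theorem~\ref{thm:oracle} shares two ingredients with that of
\citet{xu2015}: the conjugate posterior and the limits of the weight it puts on
the spike. Their argument then takes three further steps. It expresses the
median in closed form, through a sign, a positive part and a normal quantile of
a truncated function of the spike probability. It finds the limit in
probability of the ratio of each least squares coordinate to the resulting
threshold, for null and for nonzero groups, and combines these dependent ratios
within a group. Finally, it proves normality by splitting the error according
to whether the threshold is crossed and controlling the two pieces.

None of these steps occurs here. The bound in Lemma~\ref{lem:foc} holds whether
or not a coordinate has been set to zero, so we never have to decide which
coordinates of a nonzero group survive. In particular, zero coefficients inside
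such a group need no attention. Retention of the nonzero groups follows from
the limit that gives normality, and joint normality is immediate because that
limit is the vector $\bm{Z}_{\A}$ itself. We know of no earlier proof of the
theorem along these lines, although our step by step comparison covers only the
original proof and not those of its multivariate extensions.

Like the original theorem, these results concern an orthogonal design of fixed
dimension with given $\sigma^2$, $\pi_0$ and $\tau_{g,n}^2$. In that setting,
Theorem~\ref{thm:converse} identifies the role of each condition in
\eqref{eq:cond}. The first keeps the shrinkage due to the slab below the order
$n^{-1/2}$. The second prevents a very diffuse slab from hiding a fixed signal.

\appendix
\section{Posterior Distribution of a Group}\label{app}

Orthogonality gives
$\|\bm{Y}-\bm{X}\bb\|_2^2=\|\bm{Y}-\bm{X}\LS\|_2^2+n\sum_g\|\LS_g-\bb_g\|_2^2$,
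so the posterior factors over the groups. Fix $g$, put $\bm{x}=\LS_g$,
$v=\sigma^2/n$ and $B=B_{g,n}$, and let $\phi_a$ be the density of
$\bm{N}_{m_g}(\bm{0},a\bm{I})$. The likelihood of $\bb_g$ is proportional to
$\phi_v(\bm{x}-\bb_g)$. Since $v+\sigma^2\tau_{g,n}^2=v/B$, completing the square
gives
\[
\phi_v(\bm{x}-\bb_g)\,\phi_{\sigma^2\tau_{g,n}^2}(\bb_g)
=\phi_{v/B}(\bm{x})\,\phi_{(1-B)v}\bigl(\bb_g-(1-B)\bm{x}\bigr).
\]
The posterior under \eqref{eq:prior} is thus a mixture of $\delta_0$ and
$\bm{N}_{m_g}((1-B)\bm{x},(1-B)v\bm{I})$, with weights proportional to
$\pi_0\phi_v(\bm{x})$ and $(1-\pi_0)\phi_{v/B}(\bm{x})$. The ratio of these
weights is \eqref{eq:odds}, which proves \eqref{eq:post}.

\end{document}
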